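# Sharp Existence Conditions in Lower and Upper Bounded Equilibrium Problems with a Potential

Claude

*Autonomous unpublished manuscript*

**Abstract:** The existence result of Anh and Khanh for lower and upper bounded quasiequilibrium problems fails as stated. We determine how much of it is true for the bifunction $\psi'(x)(y-x)$ with bounds $-a<0<b$. On a compact convex subset of a Banach space, a solution exists if the oscillation of $\psi$ is at most $a\ln(1+b/a)+b\ln(1+a/b)$. This number is optimal on every such set with more than one point. For closed bounded convex sets we find the threshold for approximate solvability in terms of the Minkowski symmetry of the set, and show by examples in Hilbert space that it is optimal for each value of the symmetry. For $L$-Lipschitz constraint mappings, the threshold is divided by $1+L$ on an interval, and it is zero on a square when $L>0$. Applications concern a Rolle type inequality and a symmetric problem with a common potential.

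**Keywords:** Lower and Upper Bounded Quasiequilibrium Problems, Multivalued Variational Inequalities, Optimal Constants, Minkowski Symmetry, Symmetric Problems

## 1 Introduction

Equilibrium problems with two bounds go back to a question of Isac, Sehgal and Singh (1999). Answers were given by Li (2000) and by Chadli, Chiang and Yao (2002). They rest on KKM or fixed point arguments, under assumptions which tie the two inequalities together. Anh and Khanh (2006) proposed instead to assign the two inequalities to the two halves of a symmetric quasiequilibrium problem. For a convex set $K$, $S:K\to2^K$, $f:K\times K\to R$ and $\alpha\le\beta$, their problem is

(BQEP) find $\bar x\in S(\bar x)$ such that $\alpha\le f(\bar x,y)\le\beta,\ \forall y\in S(\bar x)$.

Their Corollary 3.1 asserts solvability on a compact $K$ when $\alpha\le f(x,x)\le\beta$, each inequality separately satisfies a quasiconvexity condition, a closedness condition holds, and $S$ is upper semicontinuous with open fibers.

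This assertion is false. Take $K=S(x)=[0,1]$, $f(x,y)=3(y-x)$, $\alpha=-1$ and $\beta=1$. All the assumptions hold, but $f(x,K)$ always has length 3. (The reduction to their Theorem 2.1 needs $f(x,y)\le\beta$ for all pairs, not only on the diagonal.)

Moreover, the assumption on $S$ makes it constant. If $y\notin S(x)$, upper semicontinuity applied to the open set $K\setminus\{y\}$ gives $y\notin S(x')$ for $x'$ near $x$. So each fiber is both open and closed in the connected set $K$.

Our aim is to find exactly how far the assertion can be restored when $f$ has a potential. Unless stated otherwise, $X$ is a real Banach space, $K\subseteq X$ is nonempty, closed, bounded and convex, $a,b>0$, and $\psi$ is locally Lipschitz on an open set containing $K$. We write $\partial\psi$ for the Clarke subdifferential and $\omega(\psi)=\sup_K\psi-\inf_K\psi$. We study the multivalued problem

(BVI) find $\bar x\in K$ and $\xi\in\partial\psi(\bar x)$ such that $-a\le\langle\xi,y-\bar x\rangle\le b,\ \forall y\in K$.

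If $\psi$ is $C^1$, this is (BQEP) with $S\equiv K$, $\alpha=-a$, $\beta=b$ and $f(x,y)=\psi'(x)(y-x)$.

The closest result known to us is the mean value inequality of Clarke and Ledyaev (1994); see also Lewis and Ralph (1996) and Lewis and Lucchetti (2000). With both of its sets equal to a compact convex $K\subseteq R^n$, it gives $x\in K$ and $\xi\in\partial\psi(x)$ such that $\langle\xi,y-y'\rangle\le\omega(\psi)$ for all $y,y'\in K$. Hence (BVI) is solvable if $\omega(\psi)\le\min\{a,b\}$. We prove that on compact sets with more than one point the exact threshold is
$$E=E(a,b)=a\ln\Big(1+\frac ba\Big)+b\ln\Big(1+\frac ab\Big).$$
This is $a+b$ times the entropy of the distribution $(\frac a{a+b},\frac b{a+b})$. The ratio $E/\min\{a,b\}$ is at least $\ln4$ and is unbounded. The threshold depends on neither the dimension nor the shape of $K$. Without compactness the shape does matter, and we find the exact worst-case loss for a given degree of symmetry.

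Section 2 contains the existence theorems and the examples showing their optimality. Section 3 gives two applications. Besides Schauder's fixed point theorem and the minimax theorem of Sion (1958), we need the following facts.

**Lemma 1.1** (Clarke, 1983) *The set $\partial\psi(x)$ is nonempty, convex and weak\* compact, and equals $\{\psi'(x)\}$ if $\psi$ is $C^1$. The function $\psi_\circ(x;d)=\min_{\xi\in\partial\psi(x)}\langle\xi,d\rangle$ is lower semicontinuous in $(x,d)$, and*
$$\psi_\circ(x;d)\le\liminf_{\tau\downarrow0}\frac{\psi(x+\tau d)-\psi(x)}\tau.$$

**Lemma 1.2** (Ekeland, 1974) *Let $\Phi$ be continuous and bounded above on a complete metric space $W$. For $w_0\in W$ and $\delta>0$ there is $\bar w\in W$ such that $\Phi(\bar w)\ge\Phi(w_0)$ and $\Phi(w)\le\Phi(\bar w)+\delta\,\mathrm{dist}(w,\bar w)$ for all $w\in W$.*

## 2 Main results

**Definition 2.1** (i) The *gap* of (BVI) at $x\in K$ is
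$$\Gamma(x)=\min_{\xi\in\partial\psi(x)}\ \sup_{y\in K}\ \max\Big\{\frac{\langle\xi,y-x\rangle}b,\frac{\langle\xi,x-y\rangle}a\Big\}.$$

(ii) The *symmetry* of $K$ is
$$\sigma(K)=\sup\{r\in[0,\tfrac12]\mid \exists x\in K:\ x-rK\subseteq(1-r)K\}.$$

Thus $x$ solves (BVI) if and only if $\Gamma(x)\le1$. Likewise, $\inf_K\Gamma\le1$ means that (BVI) is solvable with bounds $-(1+\varepsilon)a$ and $(1+\varepsilon)b$ for every $\varepsilon>0$. The number $\sigma(K)$ is $1/(1+s)$, where $s$ is the classical Minkowski asymmetry. It equals $\frac12$ for centrally symmetric sets.

The convex hull of $\frac1b(K-x)\cup\frac1a(x-K)$ is
$$B(x)=\{\lambda(q-x)+\mu(x-p)\mid p,q\in K,\ \lambda,\mu\ge0,\ b\lambda+a\mu=1\}.$$
By the minimax theorem,
$$\Gamma(x)=\sup_{d\in B(x)}\psi_\circ(x;d).\tag{1}$$

For $t\in[0,1]$ put
$$m(t)=\Big(\max\Big\{\frac ta,\frac{1-t}b\Big\}\Big)^{-1},$$
and extend $m$ by constants to a positive Lipschitz function on $R$. Set
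$$I(r)=\int_{1-r}^1m(t)\,dt,\qquad E_\sigma=\int_0^\sigma m(t)\,dt+I(\sigma)\quad(0\le\sigma\le\tfrac12).$$
Splitting the integral at $a/(a+b)$ gives $I(1)=E_{1/2}=E$. Since $r\,m(1-r)\le b$ and $(1-r)\,m(1-r)\le a$, we also have
$$I'(r)\big(\lambda r+\mu(1-r)\big)\le b\lambda+a\mu,\quad\forall r\in[0,1],\ \forall\lambda,\mu\ge0.\tag{2}$$

The next lemma shows that a motion, attracted to some points of a polytope and repelled from others, can stay in the polytope for time $E$. Integrating one field forward and another backward, and then applying a fixed point theorem to paths, is an idea of Clarke and Ledyaev (1994). We add a variable mass and the estimate (2).

**Lemma 2.1** *Let $P=\mathrm{co}\{y_1,\dots,y_n\}$ and $0<\tau\le E$. Consider continuous functions $\lambda_j,\mu_j:[0,\tau]\to R_+$ whose sums $\lambda=\sum_j\lambda_j$ and $\mu=\sum_j\mu_j$ satisfy $b\lambda+a\mu\le1$. Then the equation*
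$$z'(s)=\sum_j\big(\lambda_j(s)-\mu_j(s)\big)\big(y_j-z(s)\big)\tag{3}$$
*has a solution $z:[0,\tau]\to P$, which can be chosen to depend continuously on $(\lambda_j,\mu_j)_j$ in the uniform norms.*

**Proof.** Set
$$M(s)=\exp\int_0^s(\lambda-\mu),\qquad r(s)=\frac{1-\int_0^s\mu M}{M(s)}=1-\frac{\int_0^s\lambda M}{M(s)}.$$
Then $r(0)=1$, $r\le1$ and $r'=-\lambda r-\mu(1-r)$.

We claim that $c:=1-\int_0^\tau\mu M\ge0$. Otherwise $r$ has a first zero $s_0<\tau$. By (2), $(I\circ r)'\ge-1$ on $[0,s_0]$. Hence $E=I(1)-I(0)\le s_0<\tau$, a contradiction.

Now define
$$z(s)=\frac1{M(s)}\Big(cy_1+\sum_j\Big(\int_0^s\lambda_jM+\int_s^\tau\mu_jM\Big)y_j\Big).$$
The coefficients in the outer parentheses are nonnegative, and their sum is $1+\int_0^s(\lambda-\mu)M=M(s)$. So $z(s)\in P$. Differentiation gives (3), and the formula shows the continuous dependence. $\square$

**Theorem 2.1** *If $K$ is compact and $\omega(\psi)\le E(a,b)$, then* (BVI) *has a solution.*

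**Proof.** Suppose $\Gamma>1$ on $K$. By (1), Lemma 1.1 and compactness, there are a finite open cover $\{U_i\}$ of $K$ and fields
$$d_i(x)=\lambda^i(q_i-x)+\mu^i(x-p_i),$$
with $p_i,q_i\in K$, $\lambda^i,\mu^i\ge0$ and $b\lambda^i+a\mu^i=1$, such that $\psi_\circ(x;d_i(x))>1$ on $U_i$. Take a subordinate partition of unity $\{\pi_i\}$ and put $d=\sum_i\pi_id_i$. Since $\psi_\circ(x;\cdot)$ is concave, $\psi_\circ(x;d(x))>1$ on $K$.

List the points $p_i,q_i$ as $y_1,\dots,y_n$ and let $P$ be their convex hull. Then
$$d(x)=\sum_j\big(\lambda_j(x)-\mu_j(x)\big)(y_j-x)$$
with continuous $\lambda_j,\mu_j\ge0$ satisfying $b\sum_j\lambda_j+a\sum_j\mu_j=1$.

For $\gamma\in C([0,E],P)$, let $T\gamma$ be the path which Lemma 2.1 assigns to $(\lambda_j\circ\gamma,\mu_j\circ\gamma)_j$. The mapping $T$ is continuous, and by (3) its values have a common Lipschitz constant. The Arzelà–Ascoli and Schauder theorems give $\gamma=T\gamma$, so that $\gamma'=d(\gamma)$.

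The function $\psi\circ\gamma$ is Lipschitz. By Lemma 1.1, $(\psi\circ\gamma)'\ge\psi_\circ(\gamma;\gamma')>1$ almost everywhere. Thus $\psi(\gamma(E))-\psi(\gamma(0))>E$, contradicting $\omega(\psi)\le E$. $\square$

For general bifunctions we obtain the following substitute for Corollary 3.1 of Anh and Khanh (2006). It requires no convexity of $f$.

**Theorem 2.2** *Let $K$ be a nonempty convex subset of a Hausdorff topological vector space and $S\equiv K$. Let $\psi:K\to R$ be such that its restriction to each polytope in $K$ has a $C^1$ extension to the affine hull of that polytope. Assume that*

(i) *$\forall y\in K$, the set $Q(y)=\{x\in K\mid\alpha\le f(x,y)\le\beta\}$ is closed in $K$;*

(ii) *$f(x,y)<\alpha$ implies $\psi'(x;y-x)<-a$, and $f(x,y)>\beta$ implies $\psi'(x;y-x)>b$;*

(iii) *$\omega(\psi)\le E(a,b)$;*

(iv) *there are a compact set $\overline K\subseteq K$ and a nonempty compact convex set $K_0\subseteq K$ such that $\bigcap_{y\in K_0}Q(y)\subseteq\overline K$ (this is automatic if $K$ is compact).*

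*Then* (BQEP) *has a solution.*

**Proof.** Let $N\subseteq K$ be finite and nonempty. Theorem 2.1 on $\mathrm{co}N$, together with (ii), gives a point of $\mathrm{co}N$ lying in $Q(y)$ for all $y\in N$. By (i) and the finite intersection property, every nonempty compact convex $K'\subseteq K$ therefore meets $\bigcap_{y\in K'}Q(y)$.

Apply this to $K'=\mathrm{co}(K_0\cup N)$. By (iv), $\overline K\cap\bigcap_{y\in N}Q(y)\ne\emptyset$. As $N$ is arbitrary and $\overline K$ is compact, $\bigcap_{y\in K}Q(y)\neq\emptyset$. $\square$

**Example 2.1** ($E$ cannot be increased on any nontrivial compact set). Let $K\subseteq X$ be compact with more than one point. Choose a continuous affine function $\ell$ with $\ell(K)=[0,1]$, and for $\kappa>1$ put
$$\psi(x)=\kappa\int_0^{\ell(x)}m(t)\,dt.$$
Then $\psi$ is $C^1$ and $\omega(\psi)=\kappa E$. If $t=\ell(x)$, the values of $f(x,y)=\psi'(x)(y-x)$ for $y\in K$ fill the interval $\kappa m(t)[-t,1-t]$. Hence $\Gamma\equiv\kappa$ and there is no solution.

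This $f$ satisfies all the assumptions of Corollary 3.1 of Anh and Khanh (2006). It is continuous and vanishes on the diagonal. The sets $\{y\mid f(x,y)<-a\}$ are convex and nested, so any union of them is convex, and the same holds for the sets $\{y\mid f(x,y)>b\}$.

**Example 2.2** (One potential on all of $K$ is essential). Let $K$ be the unit disc in $R^2$, $S\equiv K$, $\alpha=-a$, $\beta=b$ and $f(x,y)=\langle F(x),y-x\rangle$, where
$$F(x)=(a+b)\big(\cos(N\|x\|^2),\ \sin(N\|x\|^2)\big).$$
Along a line, with a suitable arc length parameter $s$, the tangential component of $F$ is $(a+b)\cos(Ns^2+\mathrm{const})$. Since Fresnel integrals are bounded, its primitive has oscillation $O(N^{-1/2})$, uniformly over all lines. So for large $N$, Theorem 2.2 applies on every segment in $K$. Yet $f(x,K)$ has length $2(a+b)$, and there is no solution on $K$.

**Example 2.3** (Comparison with earlier conditions). Let $K=[0,1]$, $a=b=1$ and $\psi(x)=\frac25\arctan(10x-5)$. Then $\min\{a,b\}=1<\omega(\psi)<\ln4=E$. So Theorem 2.1 applies, while the bound recalled in Section 1 does not. Also $f(\frac12,0)=-2$ and $f(\frac12,1)=2$ for $f(x,y)=\psi'(x)(y-x)$. Hence $\frac12\notin Q(0)\cup Q(1)$, and $Q$ is not a KKM mapping.

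We now drop compactness. The next two theorems show that, in the worst case, exactly the part of $\int_0^1m$ over $(\sigma(K),1-\sigma(K))$ is lost. The first proof is in the spirit of variational proofs of the mean value inequality between a point and a set; see Hamamdjiev, Ivanov and Zlateva (2024).

**Theorem 2.3** *If $\sigma=\sigma(K)>0$ and $\psi$ is bounded on $K$, then $\inf_K\Gamma\le\omega(\psi)/E_\sigma$. In particular, $\inf_K\Gamma\le1$ when $\omega(\psi)\le E_\sigma$.*

**Proof.** We may assume $\inf_K\Gamma>0$. Fix $0<\kappa<\inf_K\Gamma$. Put $C_0=(1+\mathrm{diam}K)/\min\{a,b\}$ and choose $\delta>0$ with $\kappa+\delta C_0<\inf_K\Gamma$. The set
$$W=\{(x,r)\in K\times[0,\tfrac12]\mid x-rK\subseteq(1-r)K\}$$
is closed and convex, and it contains $K\times\{0\}$. Give it the metric of the norm $\|x\|+|r|$. Let $(x_0,r_0)\in W$, and let $(x,r)$ be the point given by Lemma 1.2 for $\Phi(x,r)=\psi(x)+\kappa I(r)$.

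We claim that $r=0$. Suppose $r>0$. Take $d=\lambda(q-x)+\mu(x-p)\in B(x)$ and put $e=\lambda r+\mu(1-r)$. The points $(q,0)$ and $(\frac{x-rp}{1-r},0)$ belong to $W$. Their differences from $(x,r)$ are
$$(q-x,\,-r)\quad\text{and}\quad\frac r{1-r}\big(x-p,\,-(1-r)\big).$$
By convexity, $(x+\tau d,r-\tau e)\in W$ for small $\tau>0$. Lemmas 1.1 and 1.2 and inequality (2) now give
$$\psi_\circ(x;d)\le\kappa I'(r)e+\delta(\|d\|+e)\le\kappa+\delta C_0.$$
By (1), $\Gamma(x)\le\kappa+\delta C_0$, a contradiction.

Thus $r=0$, and $\Phi(x,0)\ge\Phi(x_0,r_0)$ yields
$$\sup_K\psi-\psi(x_0)\ge\kappa I(r_0).$$
Replacing $(\psi,a,b)$ by $(-\psi,b,a)$ preserves $\Gamma$ and changes $m(t)$ to $m(1-t)$. Hence also
$$\psi(x_0)-\inf_K\psi\ge\kappa\int_0^{r_0}m.$$
Adding, we get $\omega(\psi)\ge\kappa E_{r_0}$. Let $r_0\to\sigma$ and $\kappa\to\inf_K\Gamma$. $\square$

**Theorem 2.4** *For each $\sigma\in[0,\frac12]$ there is a closed bounded convex set $K\subseteq\ell_2\times\ell_2$ with $\sigma(K)=\sigma$ and the following property. For all $a,b>0$ and $c>E_\sigma$ there is a $C^1$ function $\psi$, whose gradient is Lipschitz on bounded sets, such that $\omega(\psi)\le c$ and $\inf_K\Gamma>1$.*

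**Proof.** Write $u=u^+-u^-$ for the coordinatewise decomposition into nonnegative parts. Set
$$C=\{u\in\ell_2\mid\|u^-\|\le\sigma,\ \|u^+\|\le1-\sigma\},\qquad K=C\times C.$$
Since $-\sigma C\subseteq(1-\sigma)C$, we have $\sigma(K)\ge\sigma$. The set $C-C$ contains every $e$ with $\|e\|\le1$, because
$$e=\big[(1-\sigma)e^+-\sigma e^-\big]-\big[(1-\sigma)e^--\sigma e^+\big].$$
So the range on $K$ of a linear functional $(\xi_1,\xi_2)$ has length at least $\|\xi_1\|+\|\xi_2\|$. With $A=a+b$, every $C^1$ function $\psi$ therefore satisfies
$$A\,\Gamma(u,v)\ge\|\nabla_u\psi(u,v)-\nabla_v\psi(u,v)\|.\tag{4}$$

Fix $0<\eta\le\frac1{12}$. We construct $\psi$ such that
$$\Gamma\ge1\ \text{on }K,\qquad\omega(\psi)\le E_\sigma+954A\eta.\tag{5}$$

*Step 1: a unit field supported on tails.* We truncate a shift of the kind used in Kakutani's (1943) mapping without fixed points. Put $\rho=12\eta$. Take a smooth $\theta:R\to[0,1]$ equal to 1 on $(-\infty,\rho^2]$ and to 0 on $[4\rho^2,\infty)$. For $z=(z_k)_{k\ge1}\in\ell_2$, put $z_0=1$ and
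$$T_k(z)=\sum_{j\ge k}z_j^2\quad(k\ge0),\qquad g(z)=\big(\theta(T_k(z))\,z_{k-1}\big)_{k\ge1}.$$
If $k\ge1$ is the first index with $T_k(z)\le\rho^2$, then $\|g(z)\|^2\ge T_{k-1}(z)\ge\rho^2$. So we may define $h=g/\|g\|$.

The mapping $z\mapsto(T_k(z))_{k\ge1}$ is a continuous quadratic mapping into $\ell_\infty$. The function $\theta$ acts smoothly on $\ell_\infty$ with bounded derivatives, and multiplication $\ell_\infty\times\ell_2\to\ell_2$ is bounded and bilinear. Hence $h$ is smooth, with derivatives bounded on bounded sets.

Moreover, $\|h(z)^-\|\le\|z^-\|/\rho$. The vector $h(z)$ is supported on the tail $\{k\ge1\mid T_k(z)<4\rho^2\}$, on which $z$ has norm at most $2\rho$.

Put $n(u)=\|u^-\|$ and $V(u,v)=\langle h(u+v),u-v\rangle$. Coordinatewise we have
$$(u+v)^-\le u^-+v^-,\qquad |u-v|\le(u+v)+2u^-+2v^-.$$
Consequently, if $n(u),n(v)\le3\eta$, then
$$\|h(u+v)^+\|\ge\tfrac12,\qquad|V(u,v)|\le2\rho+12\eta=36\eta.\tag{6}$$

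*Step 2: the potential.* Take smooth functions $\zeta,\chi:R\to[0,1]$ such that

- $\zeta=1$ on $(-\infty,2\eta]$, $\zeta=0$ on $[3\eta,\infty)$ and $|\zeta'|\le2/\eta$;
- $\chi=1$ on $[2\eta,3\eta]$ and $\chi=0$ outside $(\eta,4\eta)$.

Define $G_1,G_2$ by $G_i(0)=0$ and
$$G_1'(s)=(1-\zeta(s))\,m(\sigma-s)+147A\chi(s),$$
$$G_2'(s)=(1-\zeta(s))\,m(1-\sigma+s)+147A\chi(s).$$
Set
$$\psi(u,v)=-G_1(n(u))+G_2(n(v))+A\,\zeta(n(u))\,\zeta(n(v))\,V(u,v).$$
The function $n^2$ has the Lipschitz gradient $-2u^-$. The functions $G_i,\zeta$ are constant near 0 and have Lipschitz derivatives. So $\psi$ is $C^1$, and its gradient is Lipschitz on bounded sets. By (6),
$$\omega(\psi)\le G_1(\sigma)+G_2(\sigma)+72A\eta\le E_\sigma+882A\eta+72A\eta.$$
This is the second part of (5).

*Step 3: the gap.* Fix $(u,v)\in K$ and let $s_1=n(u)$, $s_2=n(v)$. Put $w_1=u^-/s_1$ and $w_2=v^-/s_2$, with $w_i=0$ if $s_i=0$. The terms containing the derivative of $h$ cancel in the difference of the partial gradients, and
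$$\nabla_u\psi-\nabla_v\psi=Y+Z,$$
where
$$Y=G_1'(s_1)w_1+G_2'(s_2)w_2,$$
$$Z=2A\zeta(s_1)\zeta(s_2)\,h(u+v)+AV\big(\zeta(s_1)\zeta'(s_2)w_2-\zeta'(s_1)\zeta(s_2)w_1\big).$$
Both summands of $Y$ have nonnegative coordinates. There are three cases.

(a) Let $\max\{s_1,s_2\}\le2\eta$. Then $Z=2Ah(u+v)$, so $\|Y+Z\|\ge\|Z^+\|\ge A$ by (6). By (4), $\Gamma(u,v)\ge1$.

(b) Let $2\eta<\max\{s_1,s_2\}\le3\eta$. Then $\|Y\|\ge147A$. By (6), $\|Z\|\le2A+36\eta A\cdot4/\eta=146A$. Again (4) gives $\Gamma(u,v)\ge1$.

(c) Let $\max\{s_1,s_2\}>3\eta$. The last term of $\psi$ then vanishes near $(u,v)$.

If $s_1>3\eta$, put $t=\sigma-s_1$. We have $\nabla_u\psi=G_1'(s_1)w_1$, $G_1'(s_1)\ge m(t)$ and $\langle w_1,u\rangle=-s_1$. At the points $y=(-\sigma w_1,v)$ and $y=((1-\sigma)w_1,v)$ of $K$, the expression $\psi'(u,v)(y-(u,v))$ equals $-tG_1'(s_1)$ and $(1-t)G_1'(s_1)$, respectively. Hence $\Gamma(u,v)\ge G_1'(s_1)/m(t)\ge1$.

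If $s_2>3\eta$, put $t=1-\sigma+s_2$. Now $\nabla_v\psi=-G_2'(s_2)w_2$ and $G_2'(s_2)\ge m(t)$. The points $(u,(1-\sigma)w_2)$ and $(u,-\sigma w_2)$ give the values $-tG_2'(s_2)$ and $(1-t)G_2'(s_2)$, with the same conclusion.

This proves (5). Given $c>E_\sigma$, take $\eta$ small and multiply $\psi$ by a number slightly greater than 1.

Finally, suppose $\sigma(K)>\sigma$. Then Theorem 2.3 and (5) give $E_{\sigma(K)}\le E_\sigma+954A\eta$ for all small $\eta$. This is impossible, since $E_r$ is strictly increasing in $r$. $\square$

**Remark 2.1** The sets in Theorem 2.4 are weakly compact. So weak compactness cannot replace compactness in Theorem 2.1, and assumption (iv) of Theorem 2.2 cannot be omitted.

We turn to constraints that actually move. In the next theorem $\psi$ is $C^1$, $f(x,y)=\psi'(x)(y-x)$, $\alpha=-a$ and $\beta=b$. We call $S$ *$L$-admissible* if its values are nonempty compact convex subsets of $K$ and it is $L$-Lipschitz for the Euclidean Hausdorff distance.

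**Theorem 2.5** (i) *Let $K=[0,1]$ and $L\ge0$. If $S$ is $L$-admissible and $\omega(\psi)\le E/(1+L)$, then* (BQEP) *has a solution. The number $E/(1+L)$ cannot be increased.*

(ii) *Let $K=[-1,1]^2$. For all $L,c>0$ there are an $L$-admissible $S$ and a smooth $\psi$ with $\omega(\psi)\le c$ for which* (BQEP) *has no solution.*

**Proof.** (i) Write $S(x)=[s_-(x),s_+(x)]$, where $s_\pm$ are $L$-Lipschitz. Let $r$ be the least fixed point of $s_+$. Since $s_-(r)\le r$, the function $s_-$ has a greatest fixed point $l$ in $[0,r]$. For $x\in[l,r]$ we have
$$l-L(x-l)\le s_-(x)\le x\le s_+(x)\le r+L(r-x).$$
Thus $x\in S(x)$ and $S(x)-x\subseteq(1+L)([l,r]-x)$. Theorem 2.1, applied to $(1+L)\psi$ on $[l,r]$, gives a solution.

For optimality, choose $l<r$ with $[l-L(r-l),\,r+L(r-l)]\subseteq[0,1]$. Put
$$S(x)=x+(1+L)([l,r]-x),\quad x\in[l,r],$$
with $S(x)=S(l)$ for $x<l$ and $S(x)=S(r)$ for $x>r$. This mapping is $L$-admissible, and its fixed point set is $[l,r]$. On $[l,r]$ take the function of Example 2.1 divided by $1+L$. Extend it to a $C^1$ function on $R$ with an arbitrarily small increase of oscillation. Then (BQEP) has no solution, and $\omega(\psi)$ can be arbitrarily close to $E/(1+L)$.

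(ii) Let $\varepsilon=\min\{L,1\}$ and
$$S(x)=[-1,1]\times\{\varepsilon x_1\},\qquad\psi(x)=\frac c2\sin\big(N(x_2-\varepsilon x_1)\big).$$
If $x\in S(x)$ and $y\in S(x)$, then $f(x,y)=-\frac12cN\varepsilon(y_1-x_1)$. So $f(x,S(x))$ has length $cN\varepsilon$, which exceeds $a+b$ for large $N$. $\square$

## 3 Applications

In this section all potentials are $C^1$, and $K$ and $D$ are compact convex subsets of Banach spaces, each with more than one point.

### 3.1 A Rolle type inequality

A minimizer of $\psi$ satisfies the lower bound in (BVI) for every $a>0$, and a maximizer satisfies the upper bound for every $b>0$. The following result measures the cost of requiring both at one point.

**Corollary 3.1** (i) *For every $\psi$,*
$$\min_{x\in K}\max_{y\in K}|\psi'(x)(y-x)|\le\frac{\omega(\psi)}{\ln4},$$
*and the constant is optimal for each $K$.*

(ii) *For $a,c>0$, let $b^*$ be the least $b$ such that* (BVI) *is solvable for all $\psi$ with $\omega(\psi)\le c$. Then $E(a,b^*)=c$ and*
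$$a\big(e^{c/a-1}-1\big)\le b^*\le a\big(e^{c/a}-1\big).$$

**Proof.** Part (i) follows from Theorem 2.1, Example 2.1 and the identity $E(a,a)=a\ln4$. The function $E(a,\cdot)$ is an increasing bijection of $(0,\infty)$, so the same two results give $E(a,b^*)=c$. The estimates follow from $0\le b\ln(1+a/b)\le a$. $\square$

Thus, for fixed $c$, the best upper bound that can be guaranteed grows exponentially in $1/a$ as $a\to0$.

### 3.2 A symmetric problem with lower and upper bounds

Let $\psi_1,\psi_2$ be defined near $K\times D$, and let $a_i,b_i>0$. Consider

(SBVI) find $(\bar x,\bar y)\in K\times D$ such that
$$-a_1\le(\psi_1)'_x(\bar x,\bar y)(x-\bar x)\le b_1,\quad\forall x\in K,$$
$$-a_2\le(\psi_2)'_y(\bar x,\bar y)(y-\bar y)\le b_2,\quad\forall y\in D.$$

**Corollary 3.2** *Assume that*

(a) *$\psi_1=\psi_2=\psi$;*

(b) *the oscillation of $\psi$ on $K\times D$ is at most $\tau=\min\{E(a_1,b_1),E(a_2,b_2)\}$.*

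*Then* (SBVI) *has a solution. The number $\tau$ is optimal for each pair $K,D$.*

**Proof.** Suppose there is no solution. Then, near each point of $K\times D$, the derivative of $\psi$ exceeds 1 along one of the fields
$$\Big(\frac{q-x}{b_1},0\Big),\quad\Big(\frac{x-p}{a_1},0\Big),\quad\Big(0,\frac{q'-y}{b_2}\Big),\quad\Big(0,\frac{y-p'}{a_2}\Big),$$
for some fixed $p,q\in K$ or $p',q'\in D$. A finite partition of unity combines these into a continuous field $d$ with $\psi'(x,y)\,d(x,y)>1$ everywhere.

Let $P_1\subseteq K$ and $P_2\subseteq D$ be nonempty polytopes containing the points used. Along any $\gamma\in C([0,\tau],P_1\times P_2)$, the coefficients of the $i$th component of $d$ satisfy $b_i\lambda+a_i\mu\le1$. Apply Lemma 2.1 to each component, and then Schauder's theorem as in Theorem 2.1. This gives a trajectory of $d$ in $P_1\times P_2$ of duration $\tau$. Along it $\psi$ increases by more than $\tau$, contradicting (b).

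For optimality, use Example 2.1 in the variable for which $E(a_i,b_i)=\tau$. $\square$

Without (a), no positive bound on the oscillations suffices in general. Take $K=D=[0,1]$, $\psi_1=\delta\sin(N(x+y))$ and $\psi_2=\delta\cos(N(x+y))$ with $\delta>0$. At each point, one of $|(\psi_1)'_x|$ and $|(\psi_2)'_y|$ is at least $\delta N/\sqrt2$. So (SBVI) has no solution for large $N$.
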